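# Sharp Complexity of Multilevel Monte Carlo for Characteristic Functions and Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krumscheid and Nobile estimate the characteristic function of an output $Q$ by multilevel Monte Carlo and obtain moments by differentiation. Their rate hypotheses involve only bounded functions, so the approximations of $Q$ need not have any moments. We determine the least worst-case sampling cost under these hypotheses, among all algorithms that draw independent samples on adaptively chosen levels. We assume that the weak and strong rates satisfy $\alpha\le\beta\le2\alpha$ and that $Q$ has polynomial or exponential tails. The cost rate $\gamma$ is arbitrary. For the $m$th moment of a scalar output we find the exact order of the cost. With tail index $p>m$, it is $\varepsilon^{-2}$ if and only if $\gamma<\beta(1-2m/p)$. With exponential tails and $\beta=\gamma$, it is $\varepsilon^{-2}\ln(\varepsilon^{-1})^{2m+2}$. For the characteristic function on the unit ball of $\mathbb R^d$ we find the order jointly in $\varepsilon$ and $d$, apart from a power of $\ln(ed)$ for at most two values of $\gamma$. This cost grows at most linearly in $d$, whereas stable linear interpolation needs exponentially many nodes at small tolerances.

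**Key words.** multilevel Monte Carlo, characteristic function, moments, lower bounds, tractability

**AMS subject classifications.** 65C05, 65Y20, 60E10, 62C20

## 1. Introduction

The characteristic function $\varphi_Q(\vartheta)=\mathbb E\exp(\mathrm i\langle\vartheta,Q\rangle)$ describes an uncertain output $Q$ even when its law has atoms or heavy tails. Often $Q$ is accessible only through increasingly expensive approximations $Q_0,Q_1,\dots$. For scalar outputs, Krumscheid and Nobile [14] approximate $\varphi_Q$ on an interval by interpolating multilevel Monte Carlo estimates [6, 8]. They recover moments from derivatives of the interpolant. The hypotheses concern only $\exp(\mathrm i\vartheta Q_\ell)$, so one weak rate $\alpha$ and one strong rate $\beta$ serve for all moments.

The resulting bounds exceed the classical multilevel cost. For analytic $\varphi_Q$, the bound for the $m$th moment is never below $\varepsilon^{-2}\ln(\varepsilon^{-1})^{4m+4}$. For $\varphi_Q\in C^p$, the cost exponent is multiplied by $p/(p-m)$ unless a further covariance hypothesis holds. Vector-valued outputs, for which interpolation may suffer from the curse of dimensionality, are left open in [14, section 5].

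We determine which of these losses are unavoidable when $\alpha\le\beta\le2\alpha$ and only sampling is charged. For moments, Theorem 4.2 gives matching upper and lower bounds, including all logarithmic factors. Two mechanisms set the cost: rare jumps into the tail, and small displacements within the tail that barely affect the characteristic function. For the characteristic function in $\mathbb R^d$, Theorem 3.3 shows that the uniform norm costs a factor $d\ln(1+R^2/d)$, where $R$ is a tail radius depending on the level. The upper bounds come from estimators that project or discard samples and use no interpolation. Proposition 3.5 shows why interpolation should be avoided in high dimension.

The closest earlier work is [14], together with its practical continuation [2], whose convention of charging only for samples we follow. Multilevel estimators of higher moments are analyzed in [3, 13] and, with dimension-dependent type constants, in [12]. Those analyses assume integrability of the approximations, which is absent here. Lower bounds showing that multilevel methods are optimal or nearly so are known for smooth parametric integrands [9] and for Lipschitz functionals of diffusions [5], in different information models. With exact samples, the uniform error of the empirical characteristic function is well studied; see [17] for weak convergence and [19] for finite-sample bounds in $\mathbb R^d$. We know of no earlier lower bounds for characteristic functions or moments under the hypotheses of [14]. Discarding large numerical outputs is an established idea [18], and the Gaussian, Fourier, and testing tools below are classical and credited where used.

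Section 2 fixes the model. Section 3 treats the characteristic function, section 4 treats moments, and section 5 discusses what remains open.

## 2. Hierarchies, algorithms, and cost

Let $\Theta$ be the closed Euclidean unit ball of $\mathbb R^d$, let $\|\cdot\|$ be the supremum norm on $\Theta$, and put $e_x(\vartheta)=\exp(\mathrm i\langle\vartheta,x\rangle)$. Fix $s>1$, $b>0$, and positive rates $\alpha,\beta,\gamma$. Throughout we assume
$$\alpha\le\beta\le2\alpha,$$
and we write $h_\ell=s^{-\ell}$ and $\sigma_\ell=h_\ell^{\beta/2}$. Tails are described by one of two profiles on $0<t\le1$:
$$R(t)=t^{-1/p}\quad(\text{polynomial tails},\ p>0),\qquad R(t)=1+\ln(1/t)\quad(\text{exponential tails}).$$

**Assumption A1 (admissible hierarchy).** *The $\mathbb R^d$-valued random variables $Q_\ell$ converge in probability to $Q$, and*

(i) $\|\varphi_Q-\varphi_{Q_\ell}\|\le b\,h_\ell^\alpha$ *for $\ell\ge0$;*

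(ii) $\mathbb E\|e_{Q_\ell}-e_{Q_{\ell-1}}\|^2\le b\,h_\ell^\beta$ *for $\ell\ge1$;*

(iii) $\mathbb P(|Q|>bR(t))\le t$ *for $0<t\le1$.*

Conditions (i) and (ii) are the rate hypotheses of [14, section 3]. Condition (iii) takes the place of regularity of $\varphi_Q$; see Remark 2.1. The restriction $\beta\le2\alpha$ loses nothing, because (ii) implies a bound of the form (i) with $\alpha=\beta/2$. The restriction $\alpha\le\beta$ is a real one. It holds in both examples of [14] and also appears in [7].

At each step, an *algorithm* chooses a level $\ell$ using its previous observations and independent randomness. It pays $h_\ell^{-\gamma}$ and receives a new independent copy of $(Q_0,\dots,Q_\ell)$. It stops almost surely and returns an estimate. It may depend on all parameters of the class. Our upper bounds use deterministic sample sizes and only the pairs $(Q_{\ell-1},Q_\ell)$.

Let $\mathfrak C(\varepsilon,d)$ be the infimum of the worst-case expected cost over algorithms satisfying $\mathbb E\|\hat\varphi-\varphi_Q\|^2\le\varepsilon^2$ for every admissible hierarchy. For $d=1$, define $\mathfrak C_m(\varepsilon)$ in the same way for the target $\mathbb E(Q^m)$.

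Constants, including those in $\lesssim$ and $\asymp$, may depend on $s,b,\alpha,\beta,\gamma,p,m$. Unless stated otherwise they do not depend on $d$. We take $\varepsilon$ smaller than such a constant and write $\Lambda=\ln(\varepsilon^{-1})$. All orders stated below change by a bounded factor when $\varepsilon$ is multiplied by a constant. It therefore suffices to prove each bound at a tolerance comparable to $\varepsilon$.

We record some consequences of Assumption A1. Put $\delta(x,y)=\min\{1,|x-y|\}$, $r(t)=1+bR(t)$, and $Q_{-1}=0$. Since $\|e_x-e_y\|\asymp\delta(x,y)$, the triangle and Markov inequalities give
$$\mathbb E\,\delta(Q_\ell,Q_{\ell-1})^2+\mathbb E\,\delta(Q_\ell,Q)^2\lesssim\sigma_\ell^2,\qquad \mathbb P(|Q_\ell|>r(t))\lesssim t+\sigma_\ell^2. \tag{1}$$
Let $\Pi_t$ be the metric projection onto the centered ball of radius $r(t)$. Set $\tilde Q_\ell=\Pi_{\sigma_\ell^2}Q_\ell$ and $\tilde Q_{-1}=0$. By (1),
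$$\mathbb P(\tilde Q_\ell\ne Q_\ell)+\mathbb E\,\delta(\tilde Q_\ell,\tilde Q_{\ell-1})^2\lesssim\sigma_\ell^2. \tag{2}$$
Both profiles satisfy $R(\omega t)\le R(\omega)R(t)$, and (iii) bounds the decreasing rearrangement of $|Q|$ by $bR$. Hence, for an event $E$ of probability at most $t$,
$$\mathbb E\big[(2+|Q|)^k\,1_E\big]\lesssim\int_0^tR(u)^k\,du\lesssim tR(t)^k. \tag{3}$$
Here $k\ge0$ is fixed, with $k<p$ for polynomial tails.

All lower bounds on the cost use Fano's inequality [4] and the divergence decomposition familiar from bandit problems [11].

**Lemma 2.1.** *Consider admissible hierarchies indexed by $j=0,\dots,J$, where $J\ge2$. Suppose that the targets for $j=1,\dots,J$ are pairwise at distance at least $8\varepsilon$. Suppose also that the laws $P_{j,\ell}$ of $(Q_0,\dots,Q_\ell)$ satisfy $\mathrm{KL}(P_{j,\ell}\,\|\,P_{0,\ell})\le\eta\,h_\ell^{-\gamma}$ for all $j,\ell$. Then every algorithm with worst-case mean squared error at most $\varepsilon^2$ has worst-case expected cost at least $\ln(J)/(2\eta)$.*

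*Proof.* Draw $j$ uniformly from $\{1,\dots,J\}$. The target nearest to the output identifies $j$ with error probability at most $1/16$. By Fano's inequality, the mutual information between $j$ and the transcript of the algorithm is at least $\frac{15}{16}\ln J-0.24\ge\frac12\ln J$.

Let $P_j$ be the law of the transcript. The mutual information is at most $\max_j\mathrm{KL}(P_j\|P_0)$. The chain rule for the first $n$ steps, followed by $n\to\infty$, gives $\mathrm{KL}(P_j\|P_0)\le\eta\,\mathbb E_j(\text{cost})$. ∎

*Remark 2.1.* Let $d=1$. If $p$ is an integer and $|\varphi_Q^{(p)}|\le B$ on $\Theta$, the central difference of order $2p$ at zero gives $\mathbb E(2\sin(uQ/2))^{2p}\le2^pBu^p$ for $0<u\le1/p$. Averaging over $u\in[0,1/x]$ bounds $\mathbb P(|Q|>x)$ by a multiple of $x^{-p}$, which is (iii) for some $b$. If $\varphi_Q$ is analytic and bounded in a disc about zero, then $Q$ has a bounded exponential moment [16, Chap. 7]. Thus our upper bounds cover both regularity classes of [14] on $[-1,1]$.

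Conversely, exponential tails make $\varphi_Q$ analytic and bounded in a strip. For polynomial tails, our examples can be chosen with $\mathbb E|Q|^p\le b^p$, except in the case $\gamma=\beta(1-2m/p)$ of Theorem 4.2. With that exception, the lower bounds also hold under the corresponding regularity bounds.

## 3. Approximation of the characteristic function on a ball

Define
$$\Gamma(\rho)=d\ln(1+\rho^2/d),\qquad G(t)=\Gamma(R(t)).$$
We have $\ln(2)\min\{d,\rho^2\}\le\Gamma(\rho)\le\rho^2$ and $\Gamma(a\rho)\le a^2\Gamma(\rho)$ for $a\ge1$. In particular, $G\ge\ln2$, $\Gamma(r(t))\asymp G(t)$, and $G(\omega t)\lesssim\omega^{-C}G(t)$ for $0<\omega\le1$.

### 3.1. The projected estimator

In this section let
$$K=\max\{\ell:\sigma_\ell^2\ge\varepsilon\},\qquad L=\max\{\ell:h_\ell^\alpha\ge\varepsilon\},\qquad \tau_\ell=\max\{\sigma_\ell^2,\varepsilon^2/\sigma_\ell^2\}.$$
Then $K\le L$. For $\ell\le L$ we have $\sigma_\ell\ge\varepsilon$ and $\varepsilon\le\tau_\ell\le1$.

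Take weights $\omega_\ell\in(0,1]$ with bounded sum, to be specified later, and set
$$
\begin{aligned}
t_\ell&=\tau_\ell, & Y_\ell&=e_{\tilde Q_\ell}-e_{\tilde Q_{\ell-1}} &&(0\le\ell\le K),\\
t_\ell&=\omega_\ell^2\tau_\ell, & Y_\ell&=e_{\Pi_{t_\ell}Q_\ell}-e_{\Pi_{t_\ell}Q_{\ell-1}} &&(K<\ell\le L).
\end{aligned}
$$
With independent samples, the estimator is
$$\hat\varphi=1+\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}Y_\ell^{(i)}. \tag{4}$$
This is an explicit exponential sum. Forming it, or evaluating it at one point, takes $O(d)$ operations per sample.

The next lemma replaces the type inequality for $\ell^\infty$ used in [8, 14].

**Lemma 3.1.** *Let $(X_i,X_i')$ be finitely many independent pairs of random points in the centered ball of radius $\rho\ge1$. For real weights $w_i$, put $F=\sum_iw_i(e_{X_i}-e_{X_i'})$. Then*
$$\mathbb E\|F-\mathbb EF\|^2\lesssim\Gamma(\rho)\sum_iw_i^2\,\mathbb E\,\delta(X_i,X_i')^2.$$

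*Proof.* We use Gaussian symmetrization [15, Chaps. 4 and 6] and condition on the pairs $(x_i,x_i')$. Write $f_i=e_{x_i}-e_{x_i'}$, $\delta_i=\delta(x_i,x_i')$, and $v^2=\sum_iw_i^2\delta_i^2$. Let $U$ be the real or imaginary part of $\sum_i\zeta_iw_if_i$, with independent standard normal $\zeta_i$. It suffices to show $\mathbb E\|U\|^2\lesssim\Gamma(\rho)v^2$.

Since $f_i=e_{x_i'}(e_{x_i-x_i'}-1)$, we have $|f_i|\le2\delta_i$ and
$$|f_i(\vartheta)-f_i(\vartheta')|\le2\delta_i|\langle\vartheta-\vartheta',x_i'\rangle|+|\langle\vartheta-\vartheta',x_i-x_i'\rangle|.$$
Thus $\operatorname{Var}U(\vartheta)\le4v^2$, and the increments of $U$ are dominated in $L^2$ by those of $\vartheta\mapsto\langle\vartheta,Z\rangle$, where
$$Z=\sqrt2\sum_iw_i\big(2\delta_i\zeta_ix_i'+\zeta_i'(x_i-x_i')\big)$$
and the $\zeta_i'$ are further independent standard normals. As $|x_i-x_i'|\le2\rho\delta_i$, we have $\mathbb E|Z|^2\le16\rho^2v^2$.

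Put $a=\min\{1,\sqrt d/\rho\}$. Cover $\Theta$ by $n$ balls of radius $a$, where $n=1$ if $a=1$ and $n\le(3/a)^d$ otherwise. By the Sudakov–Fernique inequality [1, Thm. 2.2.3], the supremum of $U$ or $-U$ over the part of $\Theta$ in one ball has mean at most $a\,\mathbb E|Z|\le4a\rho v$. By Gaussian concentration [1, Thm. 2.1.1], it exceeds its mean by $x$ with probability at most $\exp(-x^2/(8v^2))$. A union bound gives
$$\mathbb E\|U\|^2\lesssim v^2\big(a^2\rho^2+\ln(2n)\big)\lesssim v^2\Gamma(\rho).\qquad∎$$

### 3.2. Matching complexity bounds

For the lower bound we need many frequencies that can be perturbed separately. Let $\mathbf e$ denote the first unit vector.

**Lemma 3.2.** *For every $\rho>0$ there are a random vector $X$ with $|X|\le\rho$, an integer $J\ge2$ with $\ln J\gtrsim\Gamma(\rho)$, points $\vartheta_j\in\Theta$ with $\langle\vartheta_j,\mathbf e\rangle\ge1/2$, and functions $w_j:\mathbb R^d\to[-1,1]$ such that*
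$$\big|\mathbb E\big[e_X(\vartheta_j)\,(w_j(X)-w_k(X))\big]\big|\ge\tfrac13\qquad(1\le j\ne k\le J).$$

*Proof.* If $\rho<160$, take $X=0$, $J=2$, $\vartheta_j=\mathbf e$, and $w_1=-w_2=1$.

Otherwise put $n=\min\{d,\lfloor(\rho/160)^2\rfloor\}$ and $v=\rho/(10\sqrt n)\ge16$. Let $X'$ have law $N(0,v^2I_n)$ on $\mathbb R^n\subset\mathbb R^d$, and put $X=X'1_{\{|X'|\le\rho\}}$. Then $\mathbb P(X\ne X')\le1/100$.

Choose a maximal $(2/v)$-separated set $\{\vartheta_j\}$ in the ball of $\mathbb R^n$ with center $\frac34\mathbf e$ and radius $\frac14$. Comparing volumes gives $\ln J\ge n\ln(v/8)\gtrsim\Gamma(\rho)$. For $w_j(x)=\cos\langle\vartheta_j,x\rangle$,
$$\mathbb E\,w_j(X')w_k(X')=\tfrac12e^{-v^2|\vartheta_j-\vartheta_k|^2/2}+\tfrac12e^{-v^2|\vartheta_j+\vartheta_k|^2/2}.$$
The real part of the expectation in the statement is therefore at least $\frac12-e^{-2}-\frac2{100}>\frac13$. ∎

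**Theorem 3.3.** *Let $\alpha\le\beta\le2\alpha$. Put $\lambda=\ln(e+\varepsilon^{-2/p}/d)$ for polynomial tails and $\lambda=\Lambda$ for exponential tails, and define*
$$\mathcal K(\varepsilon,d)=\varepsilon^{-2}\begin{cases}\displaystyle\max_{0\le\ell\le L}G(\tau_\ell)\,h_\ell^{\beta-\gamma},&\beta\ne\gamma,\\ G(\varepsilon)\,\lambda^2,&\beta=\gamma.\end{cases}$$
*Unless the tails are polynomial with $p|\beta-\gamma|=2\beta$, we have $\mathfrak C(\varepsilon,d)\asymp\mathcal K(\varepsilon,d)$ uniformly in $d$. In the exceptional case,*
$$\mathcal K(\varepsilon,d)\lesssim\mathfrak C(\varepsilon,d)\lesssim\ln(ed)^C\,\mathcal K(\varepsilon,d).$$
*The upper bounds are attained by (4).*

*Proof. Step 1: bias.* The expectations of the terms up to level $K$ telescope to $\varphi_{\tilde Q_K}$. By (2), this is within $O(\sigma_K^2)=O(\varepsilon)$ of $\varphi_{Q_K}$.

For $\ell>K$, the projection $\Pi_{t_\ell}$ is 1-Lipschitz and changes $Q_\ell$ or $Q_{\ell-1}$ with probability $O(t_\ell+\sigma_\ell^2)$. By (1) and the Cauchy–Schwarz inequality,
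$$\|\mathbb EY_\ell-(\varphi_{Q_\ell}-\varphi_{Q_{\ell-1}})\|\lesssim\sigma_\ell(t_\ell+\sigma_\ell^2)^{1/2}\le\omega_\ell\varepsilon+\sigma_\ell^2.$$
Summing and using (i) on level $L$ yields $\|\mathbb E\hat\varphi-\varphi_Q\|\lesssim\varepsilon$.

*Step 2: upper bound for $\beta\ne\gamma$.* By (1), (2), and Lemma 3.1, the level-$\ell$ average has mean squared statistical error $O(G(t_\ell)\sigma_\ell^2/N_\ell)$. Let $\ell_*$ maximize $A_\ell=G(\tau_\ell)h_\ell^{\beta-\gamma}$, and choose
$$\omega_\ell=(1+|\ell-\ell_*|)^{-2},\qquad N_\ell=\lceil\omega_\ell^{-2}\varepsilon^{-2}G(t_\ell)\sigma_\ell^2\rceil.$$
Minkowski's inequality gives root mean squared error $O(\varepsilon)$. Rounding costs a constant factor because $\sigma_\ell\ge\varepsilon$. The cost is thus at most a multiple of
$$\varepsilon^{-2}\sum_{\ell=0}^L(1+|\ell-\ell_*|)^{C}A_\ell. \tag{5}$$

To bound this sum, regard $\ell\in[0,L]$ as real. The function $u(\ell)=\ln(1/\tau_\ell)$ is concave with slopes $\pm\beta\ln s$. Put $H(u)=\ln G(e^{-u})$ and $\psi(x)=x/((1+x)\ln(1+x))$. The function $\psi$ decreases from $1$ to $0$. With $R=R(e^{-u})$,
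$$H'(u)=\frac2p\,\psi(R^2/d)\quad\text{or}\quad H'(u)=\frac2R\,\psi(R^2/d)$$
for polynomial and exponential tails, respectively. Hence $H$ is increasing and concave. It follows that $\ln A_\ell$ is concave, and its slope has modulus at least $\beta\ln(s)\,|H'(u(\ell))-q|$, where $q=|\beta-\gamma|/\beta>0$.

For a small constant $\eta>0$, consider the set of $u\ge0$ with $|H'(u)-q|<\eta$.

- For exponential tails it is bounded, since $H'(u)\le2/(1+u)$.
- For polynomial tails with $pq\ne2$, it is empty or confines $e^{2u/p}/d$ to a fixed compact subset of $(0,\infty)$. Its length is therefore bounded.
- For $pq=2$, it forces $e^{2u/p}\lesssim d$, so its length is $O(\ln(ed))$.

Put $D=\ln(ed)$ in the last case and $D=1$ otherwise. Concavity gives $A_\ell\le A_{\ell_*}\min\{1,e^{CD-c|\ell-\ell_*|}\}$ at all integers $\ell\in[0,L]$. Thus (5) is $O(D^{C'}\varepsilon^{-2}A_{\ell_*})$.

*Step 3: upper bound for $\beta=\gamma$.* Take $\omega_\ell=(\sigma_\ell^2/\varepsilon)^{1/4}$ for $\ell>K$. Then all $t_\ell\ge\varepsilon$, and $t_\ell$ grows geometrically on both sides of $K$.

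For exponential tails let $I=\{0,\dots,L\}$. For polynomial tails let $I=\{\ell:t_\ell\le t_*\}$, where $t_*=\max\{s^\beta\varepsilon,d^{-p/2}\}$. In both cases $I$ is an interval containing $K$, and $|I|\lesssim\lambda$. On $I$ choose $N_\ell=\lceil\varepsilon^{-2}\lambda G(\varepsilon)\sigma_\ell^2\rceil$. Lemma 3.1, applied to all these samples together with radius $r(\varepsilon)$, gives mean squared statistical error $O(\varepsilon^2)$. The cost is $O(\varepsilon^{-2}G(\varepsilon)\lambda^2)$.

A level at distance $j\ge1$ from $I$ satisfies
$$G(t_\ell)\le t_\ell^{-2/p}\lesssim e^{-cj}t_*^{-2/p}\lesssim e^{-cj}G(\varepsilon).$$
There we take $N_\ell=\lceil j^4\varepsilon^{-2}G(t_\ell)\sigma_\ell^2\rceil$. These levels add $O(\varepsilon)$ to the root mean squared error and $O(\varepsilon^{-2}G(\varepsilon))$ to the cost.

*Step 4: a family of hard hierarchies.* Let $t\in[\varepsilon,1]$, and let $I$ be any nonempty set of levels $k\le L$ with $\tau_k\le t$. Put $\Sigma_I=\sum_{k\in I}h_k^{(\beta-\gamma)/2}$. We claim that
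$$\mathfrak C(c\varepsilon,d)\gtrsim\varepsilon^{-2}G(t)\Sigma_I^2. \tag{6}$$
Apply Lemma 3.2 with $\rho=bR(t)/2$, and set $w_0=0$. For a small constant $c_0>0$ and $k\in I$, let
$$u_k=\frac{c_0\sigma_k}{\sqrt t},\qquad a_k=\frac{\varepsilon\,h_k^{-\gamma/2}}{\sqrt t\,\Sigma_I}.$$
Since $\tau_k\le t$, we have $\sum_ku_k\lesssim c_0$ and $a_k\le\varepsilon/(\sqrt t\,\sigma_k)\le1$. Also $t\sum_ka_ku_k=c_0\varepsilon$.

In hierarchy $j$, let the signs $\xi_k\in\{-1,1\}$ be conditionally independent given $X$, with conditional means $a_kw_j(X)$. Let $B$ be an independent Bernoulli variable with mean $t$. Define
$$Q_\ell=B\Big(X+\mathbf e\sum_{k\in I,\,k\le\ell}u_k\xi_k\Big),\qquad Q=Q_L.$$
For small $c_0$ we have $|Q|\le bR(t)$ and $\mathbb P(Q\ne0)\le t$, which gives (iii). Condition (ii) follows from $\mathbb E|Q_\ell-Q_{\ell-1}|^2\le c_0^2\sigma_\ell^2$ for $\ell\ge1$. The weak error vanishes for $\ell\ge L$, and for $\ell<L$,
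$$\|\varphi_Q-\varphi_{Q_\ell}\|\le t\sum_{k\in I,\,k>\ell}(u_k^2+a_ku_k)\lesssim c_0(h_\ell^\beta+\varepsilon)\lesssim c_0h_\ell^\alpha.$$
All these hierarchies are therefore admissible.

To separate their targets, write $y=\langle\vartheta,\mathbf e\rangle$. The characteristic function in hierarchy $j$ is
$$\varphi_j(\vartheta)=1-t+t\prod_k\cos(yu_k)\;\mathbb E\Big[e_X(\vartheta)\prod_k\big(1+\mathrm ia_kw_j(X)\tan(yu_k)\big)\Big].$$
Let $y\in[1/2,1]$ and $S=\sum_ka_k\tan(yu_k)$. For small $c_0$, the first product is at least $1/2$, and $c_0\varepsilon/(2t)\le S\le2c_0\le1/12$. The second product differs from $1+\mathrm iSw_j(X)$ by at most $S^2$. For distinct $j,j'\ge1$, Lemma 3.2 gives
$$|\varphi_j(\vartheta_j)-\varphi_{j'}(\vartheta_j)|\ge\frac t2\Big(\frac S3-2S^2\Big)\ge\frac{c_0\varepsilon}{24}.$$

An observation on level $\ell$ is a function of $B$, $X$, and $(B\xi_k)_{k\le\ell}$. A sign with mean $a$ has divergence at most $a^2$ from a fair sign. Hence
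$$\mathrm{KL}(P_{j,\ell}\|P_{0,\ell})\le t\sum_{k\in I,\,k\le\ell}a_k^2\lesssim\varepsilon^2\Sigma_I^{-2}h_\ell^{-\gamma}.$$
Lemma 2.1 now proves (6).

*Step 5: choice of the family.* If $\beta\ne\gamma$, take $I=\{\ell_*\}$ and $t=\tau_{\ell_*}$. If $\beta=\gamma$, take $I=\{k:\varepsilon\le\sigma_k^2\le t\}$. Use $t=\sqrt\varepsilon$ for exponential tails and $t=\max\{s^\beta\varepsilon,(\varepsilon d^{-p/2})^{1/2}\}$ for polynomial tails. In both cases $\Sigma_I=|I|\asymp\lambda$ and $G(t)\asymp G(\varepsilon)$. For polynomial tails the last relation uses $\ln(1+\sqrt x)\ge\frac12\ln(1+x)$. ∎

**Corollary 3.4.** *Let $\alpha\le\beta\le2\alpha$. Put $\Lambda_*=\Lambda$ for polynomial tails and $\Lambda_*=\ln\Lambda$ for exponential tails. For fixed $d$, with constants depending on $d$,*
$$\mathfrak C(\varepsilon,d)\asymp\begin{cases}\varepsilon^{-2},&\beta>\gamma,\\ \varepsilon^{-2}\Lambda^2\Lambda_*,&\beta=\gamma,\\ \varepsilon^{-2-(\gamma-\beta)/\alpha}\Lambda_*,&\beta<\min\{\gamma,2\alpha\},\\ \varepsilon^{-\gamma/\alpha},&\beta=2\alpha<\gamma.\end{cases}$$
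*For exponential tails, the same formula with $\Lambda_*=\Lambda^2$ gives the order of $\sup_d\mathfrak C(\varepsilon,d)$. For polynomial tails with $p|\beta-\gamma|\ne2\beta$, we have $\sup_d\mathfrak C(\varepsilon,d)\asymp\varepsilon^{-2-\mu}$, where*
$$\mu=\max\Big\{0,\ \frac2p+\frac{\gamma-\beta}{\beta},\ \frac{2(2\alpha-\beta)}{p\alpha}+\frac{\gamma-\beta}{\alpha}\Big\}.$$
*In all cases, $\mathfrak C(\varepsilon,d)\lesssim d\,\mathfrak C(\varepsilon,1)$.*

*Proof.* For fixed $d$ we have $G(t)\asymp\ln(1+R(t))$, while $\sup_dG(t)=R(t)^2$. Insert these in Theorem 3.3, using $\tau_0=1$, $\tau_K\asymp\varepsilon$, and $\tau_L\asymp\varepsilon^{2-\beta/\alpha}$. The three entries of $\mu$ come from these three levels. For polynomial tails and $\beta=\gamma$, also use $\ln(1+x)\ln(e+x)^2\lesssim x$.

For the last assertion, $G$ is at most $d$ times its value in dimension one, and $\lambda$ does not increase with $d$. If $\beta\ne\gamma$, apply (5) with the index $\ell_*$ belonging to $d=1$. ∎

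*Remark 3.1.* The sampling term in [14, Thm. 2.1] exceeds the classical multilevel cost by a factor $\Lambda$ for finite regularity, and by at least $\Lambda^3$ in the analytic case. For characteristic functions in our range of rates, the first factor is necessary exactly when $\beta=\gamma$ or $\beta<\min\{\gamma,2\alpha\}$. In those cases the second can be lowered to $\ln\Lambda$ and no further. Otherwise both can be removed.

The dependence on $d$ can be a fractional power. For polynomial tails and $\beta(1-2/p)<\gamma<\beta$, Theorem 3.3 gives
$$\mathfrak C(\varepsilon,d)\asymp\varepsilon^{-2}\min\{d,\varepsilon^{-2/p}\}^{\,1-p(\beta-\gamma)/(2\beta)}.$$

### 3.3. A lower bound for extension operators

On the constant hierarchy $Q_\ell=Q$, both estimators of [14] have expectation $\mathcal I(\varphi_Q(\theta))$. Here $\theta$ is the finest set of nodes and $\mathcal I$ is a linear extension operator. By Jensen's inequality, the error of this extension cannot exceed the root mean squared error. The next result shows that a uniformly stable extension needs a number of nodes exponential in $\min\{d,R(\varepsilon)^2\}$.

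**Proposition 3.5.** *Let $\theta\in\Theta^n$ and $M\ge1$. Let $\mathcal I$ be a linear map from $\mathbb C^n$ to bounded functions on $\Theta$ with $\|\mathcal Ix\|\le M\max_i|x_i|$. Suppose that $\|\varphi_Q-\mathcal I(\varphi_Q(\theta))\|\le\varepsilon$ for every $Q$ satisfying (iii). Then $\ln(2n+1)\gtrsim G(\varepsilon)$, with a constant that also depends on $M$.*

*Proof.* Put $t=10\varepsilon$, $\rho=bR(t)$, $\eta=1/(50M)$, $D=\sqrt{2\ln(1/\eta)}$, and $k=\min\{d,\lfloor\eta\rho^2/(9D^2)\rfloor\}$. If $k=0$, then $G(\varepsilon)$ is bounded and the claim holds. Otherwise let $v=\rho\sqrt{\eta/k}\ge3D$, and let $X$ have law $N(0,v^2I_k)$ on $\mathbb R^k\subset\mathbb R^d$. Then $\mathbb P(|X|>\rho)\le\eta$.

Suppose that $2n+1<(v/D)^k$. Comparing volumes, we find $z$ in the unit ball of $\mathbb R^k$ at distance at least $D/v$ from zero and from the projections of all $\pm\theta_i$. Let $Q^\pm$ equal $X$ with conditional probability $\frac t2(1\pm\cos\langle z,X\rangle)1_{\{|X|\le\rho\}}$, and zero otherwise. Both variables satisfy (iii). Their characteristic functions differ by
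$$f=t\,\mathbb E\big[\cos\langle z,X\rangle\,(e_X-1)\,1_{\{|X|\le\rho\}}\big].$$
The Gaussian formula in the proof of Lemma 3.2 gives $|f(\theta_i)|\le3\eta t$ and $|f(z)|\ge(\frac12-3\eta)t>4\varepsilon$. The hypothesis, however, gives $\|f\|\le2\varepsilon+3M\eta t<3\varepsilon$. This contradiction shows that $\ln(2n+1)\ge k\ln(v/D)\gtrsim\Gamma(\rho)\asymp G(\varepsilon)$. ∎

## 4. Estimation of moments

From now on $d=1$ and $m\ge1$ is an integer. For polynomial tails we assume $p>m$.

### 4.1. Weak errors of truncated powers

Condition (i) controls only frequencies in $[-1,1]$. To use it for moments, we need a truncation of $x^m$ whose Fourier transform is exponentially small elsewhere. We use the classical construction by repeated convolution with box functions [10, section 1.3].

**Lemma 4.1.** *For every $\rho\ge1$ there is a smooth function $g_\rho$, equal to $x^m$ on $[-\rho,\rho]$, with $|g_\rho|\lesssim\rho^m$ and $|g_\rho'(x)|\lesssim|x|^{m-1}$, such that every admissible hierarchy satisfies*
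$$|\mathbb Eg_\rho(Q_\ell)-\mathbb Eg_\rho(Q)|\lesssim\rho^m\big(h_\ell^\alpha+\sigma_\ell e^{-\rho/3}\big).$$

*Proof.* Fix a smooth function $\chi$ supported in $[-3,3]$ and equal to one on $[-2,2]$. Let $U$ be the sum of $n=\lfloor\rho/3\rfloor$ independent uniform variables on $[-3,3]$. Put $g_\rho(x)=x^m\,\mathbb E\chi((x-U)/\rho)$. Since $|U|\le\rho$, the pointwise assertions hold.

We have $\varphi_U(\vartheta)=(\sin(3\vartheta)/(3\vartheta))^n$ and $|\varphi_U^{(j)}|\le\rho^j$. For $|\vartheta|\ge1$, the product rule improves the latter bound to $\rho^j3^{j-n}$. Up to a constant factor, $\hat g_\rho$ is the $m$th derivative of $\rho\hat\chi(\rho\vartheta)\varphi_U(\vartheta)$. As $\hat\chi$ is a Schwartz function,
$$\int|\hat g_\rho|\,d\vartheta\lesssim\rho^m,\qquad\int_{|\vartheta|>1}|\vartheta|\,|\hat g_\rho(\vartheta)|\,d\vartheta\lesssim\rho^me^{-\rho/3}.$$
Apply Fourier inversion. On $[-1,1]$ use (i). Elsewhere use $|\varphi_{Q_\ell}(\vartheta)-\varphi_Q(\vartheta)|\lesssim|\vartheta|\sigma_\ell$, which follows from (1). ∎

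### 4.2. Matching complexity bounds

Define
$$\kappa=2+\frac{\gamma-\beta}{\alpha},\qquad\kappa_1=\frac{\beta+\gamma}{\beta}\cdot\frac p{p-m},\qquad\kappa_2=\frac{(p+2)\gamma+p(2\alpha-\beta)}{(p+2)\alpha-m(2\alpha-\beta)}.$$

**Theorem 4.2.** *Let $\alpha\le\beta\le2\alpha$. For polynomial tails with $p>m$,*
$$\mathfrak C_m(\varepsilon)\asymp\begin{cases}\varepsilon^{-2},&\gamma<\beta(1-2m/p),\\ \varepsilon^{-2}\Lambda^2,&\gamma=\beta(1-2m/p),\\ \varepsilon^{-\max\{\kappa_1,\kappa_2\}},&\gamma>\beta(1-2m/p).\end{cases}$$
*For exponential tails,*
$$\mathfrak C_m(\varepsilon)\asymp\begin{cases}\varepsilon^{-2},&\beta>\gamma,\\ \varepsilon^{-2}\Lambda^{2m+2},&\beta=\gamma,\\ \varepsilon^{-\kappa}\Lambda^{m\kappa},&\beta<\gamma,\ \beta=\alpha,\\ \varepsilon^{-\kappa}\Lambda^{m\kappa-2},&\beta<\gamma,\ \alpha<\beta<2\alpha,\\ \varepsilon^{-\kappa},&\beta<\gamma,\ \beta=2\alpha.\end{cases}$$

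*Proof. Step 1: reduction to one formula.* Let $z_\ell\in(0,1]$ be the solution of $z_\ell/R(z_\ell)^2=h_\ell^{2\alpha-\beta}$. Then $z_\ell\ge h_\ell^\alpha\ge\sigma_\ell^2$. For this proof redefine
$$K=\max\{\ell:\sigma_\ell^2R(\sigma_\ell^2)^m\ge\varepsilon\},\qquad L=\max\{\ell:h_\ell^\alpha R(z_\ell)^m\ge\varepsilon\}.$$
Both are of order $\Lambda$, and either may be the larger. Put $z=z_L$, $\bar r=r(\sigma_K^2)$, and $W(t)=\sqrt t\,R(t)^{m-1}$. The definitions give
$$\bar r^m\sigma_K^2\asymp\varepsilon,\qquad\sigma_KW(\sigma_K^2)\asymp\varepsilon/\bar r,\qquad\sigma_LW(z)=h_L^\alpha R(z)^m\asymp\varepsilon. \tag{7}$$
We will prove that
$$\mathfrak C_m(\varepsilon)\asymp\varepsilon^{-2}(\Sigma+T)^2,\qquad\Sigma=\sum_{\ell=0}^KR(\sigma_\ell^2)^mh_\ell^{(\beta-\gamma)/2},\quad T=R(z)^{m-1}h_L^{(\beta-\gamma)/2}. \tag{8}$$
By (7), $\varepsilon^{-2}T^2\asymp z^{-1}h_L^{-\gamma}$ and $\varepsilon^{-2}\Sigma^2\gtrsim h_K^{-\beta-\gamma}$.

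We first check that (8) implies the theorem. For polynomial tails, $\Sigma$ is a geometric sum and $h_K^{\beta(1-m/p)}\asymp\varepsilon$. Thus $\varepsilon^{-2}\Sigma^2$ has order $\varepsilon^{-2}$, $\varepsilon^{-2}\Lambda^2$, or $\varepsilon^{-\kappa_1}$ in the three cases. Also $R(z)=h_L^{-(2\alpha-\beta)/(p+2)}$, which gives $\varepsilon^{-2}T^2\asymp\varepsilon^{-\kappa_2}$. The inequality $\kappa_2\le2$ is equivalent to
$$\gamma\le\beta-\frac{2m-2}{p+2}(2\alpha-\beta),$$
and this holds in the first two cases because $2\alpha-\beta\le\beta$.

For exponential tails, $R(\sigma_\ell^2)\asymp1+\ell$. Thus $\varepsilon^{-2}\Sigma^2$ has order $\varepsilon^{-2}$, $\varepsilon^{-2}\Lambda^{2m+2}$, or $(\Lambda^m/\varepsilon)^{1+\gamma/\beta}$ for $\beta>\gamma$, $\beta=\gamma$, or $\beta<\gamma$, respectively. If $\beta=2\alpha$, then $z=1$ and $\varepsilon^{-2}T^2\asymp\varepsilon^{-\kappa}$. Otherwise $R(z)\asymp\Lambda$ and $\varepsilon^{-2}T^2\asymp\varepsilon^{-\kappa}\Lambda^{m\kappa-2}$. Taking the larger term gives the stated orders.

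*Step 2: lower bound from rare jumps.* For $0\le k\le K$ and a small constant $c_0$, put
$$\mu_k=c_0\sigma_k^2,\qquad a_k=\varepsilon\,h_k^{-(\beta+\gamma)/2}/\Sigma.$$
The definition of $K$ gives $a_k\le a_K\le1$. For $w\in\{-1,0,1\}$, let the random index $\iota$ equal $k$ with probability $\mu_k(1+wa_k)$, and $\infty$ with the remaining probability. Set $Q_\ell=bR(\sigma_\iota^2)$ if $\iota\le\ell$ and $Q_\ell=0$ otherwise. Let $Q=Q_K$.

We have $\mathbb P(\ell\le\iota<\infty)\lesssim c_0\sigma_\ell^2\le c_0h_\ell^\alpha$. For small $c_0$ this implies (i) and (ii). It also implies (iii), since $Q>bR(t)$ requires $\iota<\infty$ and $\sigma_\iota^2<t$. The moments for $w=\pm1$ differ by
$$2b^m\sum_k\mu_ka_kR(\sigma_k^2)^m=2c_0b^m\varepsilon.$$
We may assume $\sum_k\mu_k\le1/2$. Bounding divergence by $\chi^2$, and using Cauchy–Schwarz for the outcome $\iota>\ell$, gives
$$\mathrm{KL}(P_{w,\ell}\|P_{0,\ell})\le2\sum_{k\le\min\{\ell,K\}}\mu_ka_k^2\lesssim\varepsilon^2\Sigma^{-2}h_\ell^{-\gamma}.$$
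Lemma 2.1 yields the lower bound $\varepsilon^{-2}\Sigma^2$.

If a single term of $\Sigma$ is comparable to the sum, all other $\mu_k$ may be set to zero. For polynomial tails this gives $\mathbb E|Q|^p\le b^p$, as stated in Remark 2.1.

*Step 3: lower bound from small displacements.* Put $\rho=bR(z)$ and $u=c_0\sigma_L/\sqrt z$. For small $c_0$ we have $u\le c_0\le\rho/4$. Let $X$, $B$, and $\xi$ be independent, where $X$ is uniform on $[\rho/2,3\rho/4]$, $B$ is Bernoulli with mean $z$, and $\xi$ is a sign with mean $w\in\{-1,0,1\}$. Set
$$Q_\ell=BX\quad(\ell<L),\qquad Q_\ell=Q=B(X+u\xi)\quad(\ell\ge L).$$
Condition (ii) follows from $zu^2=c_0^2\sigma_L^2$. Condition (iii) follows from $|Q|\le\rho$ and $\mathbb P(Q\ne0)\le z$. Since $|\varphi_X(\vartheta)|\le8/(\rho|\vartheta|)$, the weak error for $\ell<L$ is at most
$$\sup_\vartheta z\,|\varphi_X(\vartheta)|\,|\vartheta|u\le\frac{8zu}{\rho}=\frac{8c_0}{b}\,h_L^\alpha.$$
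Hence (i) holds as well.

The moments for $w=\pm1$ differ by at least $2zu(\rho/4)^{m-1}\asymp\sigma_LW(z)\asymp\varepsilon$. The divergence from $w=0$ vanishes below level $L$ and is at most $z\le zh_L^\gamma h_\ell^{-\gamma}$ on the other levels. Lemma 2.1 gives the lower bound $z^{-1}h_L^{-\gamma}\asymp\varepsilon^{-2}T^2$.

*Step 4: the estimator up to level $K$.* We construct corrections $Y_\ell$, on levels not exceeding $\bar L=\max\{K,L\}$, such that
$$\Big|\sum_\ell\mathbb EY_\ell-\mathbb EQ^m\Big|\lesssim\varepsilon,\qquad\mathbb EY_\ell^2\lesssim V_\ell,\qquad\sum_\ell\sqrt{V_\ell h_\ell^{-\gamma}}\lesssim\Sigma+T, \tag{9}$$
with known numbers $V_\ell$. We then add independent averages of the $Y_\ell$, with the usual allocation [6]
$$N_\ell=\Big\lceil\varepsilon^{-2}(\Sigma+T)\sqrt{V_\ell h_\ell^\gamma}\Big\rceil.$$
The mean squared error is $O(\varepsilon^2)$, and the cost is $O(\varepsilon^{-2}(\Sigma+T)^2+h_{\bar L}^{-\gamma})$. The last term is absorbed by the estimates following (8). It therefore suffices to establish (9).

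For $\ell\le K$ take $Y_\ell=\tilde Q_\ell^m-\tilde Q_{\ell-1}^m$. By (2) we may use $V_\ell=R(\sigma_\ell^2)^{2m}\sigma_\ell^2$, which contributes $\Sigma$ to the last sum in (9). The expectations add up to $\mathbb Eg(Q_K)$, where $g(x)=(\Pi_{\sigma_K^2}x)^m$. By (3) and (7),
$$|\mathbb Eg(Q)-\mathbb EQ^m|\lesssim\varepsilon.$$
Moreover,
$$|g(x)-g(y)|\lesssim\bar r^m1_{\{|x-y|>1\}}+\delta(x,y)\min\{1+|y|,\bar r\}^{m-1}. \tag{10}$$

Suppose that the tails are polynomial with $p\le2m$. Then
$$\mathbb E\min\{1+|Q|,\bar r\}^{2m-2}\le\bar r^{2m-p}\,\mathbb E(1+|Q|)^{(p-2)^+}\lesssim\bar r^{2m}\sigma_K^2.$$
Together with (1) and (10), this gives $|\mathbb Eg(Q_K)-\mathbb Eg(Q)|\lesssim\bar r^m\sigma_K^2\lesssim\varepsilon$. Thus (9) holds without further levels.

From now on the tails are exponential or $p>2m$, so (3) applies with $k=2m-2$.

*Step 5: the bias on level $\bar L$.* We show that
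$$|\mathbb Eg(Q_{\bar L})-\mathbb Eg(Q)|\lesssim\varepsilon. \tag{11}$$
Take $\rho=r(z)+6R(z)$. For both profiles, $e^{-\rho/3}\lesssim\sqrt z/R(z)=h_L^{\alpha-\beta/2}$. Lemma 4.1 and (7) therefore give (11) with $g_\rho$ in place of $g$.

The difference $f=g-g_\rho$ is Lipschitz and vanishes for $|x|\le\min\{\bar r,\rho\}$. It satisfies $|f|\lesssim\bar r^m+\rho^m$ and, almost everywhere, $|f'(x)|\lesssim|x|^{m-1}$. The event $|Q_{\bar L}-Q|>1$ contributes at most a multiple of
$$(\bar r^m+\rho^m)\sigma_{\bar L}^2\le\bar r^m\sigma_K^2+\rho^mh_L^\alpha\lesssim\varepsilon$$
to $\mathbb E|f(Q_{\bar L})-f(Q)|$.

On the complement, the difference is $O(\delta(Q_{\bar L},Q)(1+|Q|)^{m-1})$, and it vanishes unless $|Q|>bR(\max\{\sigma_K^2,z\})$. By Cauchy–Schwarz, (3), and (7), this part contributes $O(\sigma_{\bar L}(W(\sigma_K^2)+W(z)))=O(\varepsilon)$. This proves (11), and it completes the proof if $L\le K$.

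*Step 6: the remaining levels.* For $K<\ell\le L$, keep only small increments at moderate positions:
$$Y_\ell=\big(g(Q_\ell)-g(Q_{\ell-1})\big)\,1_{\{|Q_\ell-Q_{\ell-1}|\le1,\ |Q_\ell|\le r(t_\ell)\}}.$$
The numbers $t_\ell\in(0,1]$ are chosen below. By (1) and (10) we may use $V_\ell=\min\{R(t_\ell),\bar r\}^{2m-2}\sigma_\ell^2$.

Consider the discarded part. The event that $|Q_\ell-Q_{\ell-1}|>1$ or $|Q_\ell-Q|>1$ contributes $O(\bar r^m\sigma_\ell^2)$ to its expectation. These terms sum to $O(\varepsilon)$. Outside that event, discarding implies $|Q|>bR(t_\ell)$, and the contribution is $O(\sigma_\ell W(t_\ell))$ by (3). In view of (11), it remains to arrange that
$$\sum_{\ell=K+1}^L\sigma_\ell W(t_\ell)\lesssim\varepsilon,\qquad\sum_{\ell=K+1}^L\min\{R(t_\ell),\bar r\}^{m-1}h_\ell^{(\beta-\gamma)/2}\lesssim\Sigma+T. \tag{12}$$

For polynomial tails, put $\nu_\ell=(L-\ell)/(L-K)$ and $t_\ell=\sigma_K^{2\nu_\ell}z^{1-\nu_\ell}$. Note that $h_\ell=h_K^{\nu_\ell}h_L^{1-\nu_\ell}$. By (7), the terms of the first sum are $O(\varepsilon\bar r^{-\nu_\ell})$. Those of the second are at most a multiple of
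$$(\Sigma/\bar r)^{\nu_\ell}T^{1-\nu_\ell}\le\bar r^{-\nu_\ell}(\Sigma+T).$$
Since $\ln\bar r\asymp\Lambda\gtrsim L-K$, the geometric sum $\sum_\ell\bar r^{-\nu_\ell}$ is bounded. This proves (12).

For exponential tails, put $t_\ell=z(\sigma_L/\sigma_\ell)^4$. Then $R(t_\ell)\lesssim(1+L-\ell)R(z)$. The terms of the first sum are $O(\varepsilon(1+L-\ell)^{m-1}\sigma_L/\sigma_\ell)$, so that sum is $O(\varepsilon)$. If $\gamma>\beta$, the second sum is $O(T)$ by geometric decay away from $L$. If $\gamma\le\beta$, each of its terms is $O(\Sigma/\bar r)$, and there are $O(\Lambda)=O(\bar r)$ terms. Hence (12) holds in this case too. ∎

*Remark 4.1.* The orders in Theorem 4.2 are nondecreasing in $m$, so they also apply to estimating the first $m$ moments together, as in [14, Cor. 3.2]. For analytic characteristic functions and $\beta>\gamma$, all logarithms in that corollary can be removed without strengthening the rate hypotheses. For $\beta=\gamma$, its factor $\Lambda^{4m+5}$ can be lowered to $\Lambda^{2m+2}$ and no further.

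For regularity $p=k+1$ and no covariance hypothesis, the main sampling term in [14, Thm. 2.4] has exponent $\max\{2,\kappa\}\,p/(p-m)$. Since $\kappa_2\le\kappa(p+2)/(p+2-m)$, within our range of rates this exponent is optimal exactly when $\beta=\gamma$ or $\alpha=\beta<\gamma$. The refined estimator of [14] approaches cost $\varepsilon^{-2}$ under conditions that include $\gamma<\beta(1-2m/\nu)$, where $\nu$ comes from a covariance hypothesis on the approximations. Theorem 4.2 obtains a threshold of the same form from the tail of $Q$ alone and shows that it is sharp.

*Remark 4.2.* For the Euler rates $(\alpha,\beta,\gamma)=(1,1,1)$ and polynomial tails, the $m$th moment has complexity of order $\varepsilon^{-2p/(p-m)}$. For the Milstein rates $(1,2,1)$, the order is $\varepsilon^{-2}$ exactly when $p>4m$, although $p>2m$ would suffice with exact samples. These statements concern the worst hierarchy with the given rates, and a particular scheme may be cheaper.

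## 5. Conclusion

For $\alpha\le\beta\le2\alpha$ and polynomial or exponential tails, we have determined the order of the worst-case sampling cost of scalar moments under the characteristic-function hypotheses of [14]. We have done the same for the characteristic function in every fixed dimension. Its dependence on the dimension is also sharp, except for a power of $\ln(ed)$ when $p|\beta-\gamma|=2\beta$. The dependence of the cost on the moment order is in general unavoidable, while the sampling cost of the characteristic function has no curse of dimensionality.

Three questions remain. First, for $\alpha>\beta$ our upper bounds apply with $\alpha$ replaced by $\beta$, but we do not claim that they are then optimal. Second, the logarithmic gap in $d$ in the exceptional case is open. Third, our model does not allow an algorithm to inspect a sample and then refine that same sample, as in [7]. Such refinement could focus on the tail and may lower the part of the cost caused by small displacements.
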